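# Under Cryptographic Assumptions, Divisibility Is the Only Relation Between Fixed Bag Sizes in Multiple-Instance Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum and Kalai showed that a concept class learnable with one-sided classification noise is learnable from bags of independent instances, whatever the bag size. We determine what survives of this conclusion when noise tolerance is dropped. Polynomial-time learnability from bags of a fixed size $r$ implies learnability from bags of any size dividing $r$. Assuming indistinguishability obfuscation and exponentially hard one-way functions, nothing else follows: every nonempty set of positive integers closed under taking divisors is exactly the set of fixed bag sizes from which some class is learnable. For example, some class is learnable from triples but not from pairs. Under the same assumptions, some class is learnable at every fixed bag size but not with one-sided noise.

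**Keywords:** Multiple-instance examples, classification noise, hardness of learning, obfuscation

## 1. Introduction and Definitions

A PAC learner ordinarily sees the label of every instance it draws. In the multiple-instance model of Dietterich et al. (1997), instances arrive in bags, and the learner is told only whether each bag contains a positive instance. A larger bag leaves more doubt about which instance is responsible for the label, so one might expect learning to become steadily harder as bags grow. We will see that, for efficient algorithms, this expectation can fail completely.

We consider classes $C=\bigcup_N C_N$ whose concepts $c:\{0,1\}^N\to\{0,1\}$ have circuits of size polynomial in $N$. An *$r$-example* consists of $r$ independent draws $x_1,\ldots,x_r$ from a distribution $D$, together with the label $c(x_1)\vee\cdots\vee c(x_r)$. We use the model of Long and Tan (1998), one bag size at a time.

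**Definition 1.** For a fixed $r\ge1$, the class $C$ is *$r$-learnable* if some algorithm does the following for every $N$, $c\in C_N$, $D$, $\epsilon$ and $\delta$. Given $r$-examples, it runs in time polynomial in $N,1/\epsilon,1/\delta$, and with probability at least $1-\delta$ it outputs a circuit with error at most $\epsilon$ on a new $r$-example.

Thus 1-learnability is ordinary PAC learnability. In learning with *one-sided noise* of rate $\eta<1$, examples are single instances, and each negative one is independently mislabeled with probability $\eta$.

Long and Tan (1998) and Auer et al. (1998) gave multiple-instance algorithms for axis-parallel rectangles. Blum and Kalai (1998) proved that every class learnable with one-sided noise is $r$-learnable for all $r$. They left open whether every PAC-learnable class tolerates such noise. Auer et al. also proved a hardness result, which relies on dependence within a bag. Sabato and Tishby (2012) showed that passing to bags increases the VC dimension by at most a factor $O(\log 2r)$, so any difference in learnability between fixed bag sizes is computational. Cryptographic separations are known between other models of imperfect data, such as malicious and nasty noise under a fixed distribution (Blanc et al., 2025). We know of no earlier example in which smaller independent bags are harder than larger ones.

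In this paper we characterize the possible sets $\{r: C\text{ is }r\text{-learnable}\}$. Each is closed under taking divisors, and under two assumptions every nonempty set with that property occurs. In particular, under these assumptions, the hypothesis of Blum and Kalai's theorem cannot be weakened to PAC learnability, or to learnability at any finite collection of bag sizes. The assumptions are as follows.

- **(A1) Indistinguishability obfuscation** (Barak et al., 2012). There is a randomized polynomial-time algorithm $\mathcal O$ such that $\mathcal O(1^n,G)$ is always a circuit equivalent to $G$. For equivalent circuits $G,G'$ of equal size $\mathrm{poly}(n)$, polynomial-size circuits distinguish their obfuscations with only negligible advantage.
- **(A2) An exponentially hard one-way function.** There are a polynomial-time function $F$ and a constant $\beta>0$ such that, for all large $\ell$, no circuit of size $2^{\beta\ell}$ inverts $F$ on a uniform $\ell$-bit input with probability greater than $2^{-\beta\ell}$.

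Jain et al. (2021) construct obfuscators from well-studied assumptions. Some hardness assumption is needed for our result: if $\mathrm P=\mathrm{NP}$, every class considered here can be learned by finding a small consistent circuit.

## 2. A simple reduction between bag sizes

To prove learnability it is enough to produce, with probability at least $1/2$, a short list containing a hypothesis of error at most $\epsilon$. Repetition and testing on fresh examples then give a learner, after rescaling $\epsilon$.

**THEOREM 1** *If $C$ is $r$-learnable and $t$ divides $r$, then $C$ is $t$-learnable.*

**Proof:** Write $r=jt$, and put "all positive" on the list. This hypothesis suffices unless a $t$-example is negative with probability greater than $\epsilon$.

In that case, concatenate $t$-examples in groups of $j$, taking the OR of their labels. Use the resulting $r$-examples to learn, with probability $9/10$, a hypothesis $h$ of error at most $\epsilon^j/10$. Then collect $j-1$ negative $t$-examples. Classify a new $t$-example by appending these to it and applying $h$.

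Conditioning the appended examples to be negative multiplies the error by at most $\epsilon^{-(j-1)}$. The expected error is therefore at most $\epsilon/10$, and Markov's inequality finishes the proof. ■

One might hope to assemble $r$-examples by more elaborate means, cutting $t$-examples apart and padding with known negatives. The next lemma shows that this produces the wrong number of positives per bag.

Let $B_{r,p}$ be the binomial distribution with parameters $r,p$, conditioned to be nonzero. Let $B_{r,0}$ be the point mass at 1, so that $B_{r,p}$ is continuous in $p\in[0,1]$. All distances between distributions will be $\ell_1$ distances.

Define the sets of *patterns*

$$\Pi_t=\{0,1\}^t\setminus\{0^t\}\quad(t\ge2),\qquad \Pi_1=\{0,1\}.$$

For $t\geq 2$, a uniform pattern describes the labels inside a positive $t$-example when half of all instances are positive. The case $t=1$ will describe one-sided noise.

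Take any number of independent uniform patterns from $\Pi_t$, and fix at most $r$ distinct coordinates among them. Call the distribution of the number of ones in those coordinates an *$(r,t)$-assembly*.

**LEMMA 1** *For every $r$ there is a rational $\Delta_r>0$ with the following property. If $t=1$ or $t\nmid r$, then every mixture of $(r,t)$-assemblies is at distance at least $4\Delta_r$ from every $B_{r,p}$. We may take $\Delta_1=1/16$.*

**Proof:** For $t\ge2$, any $i<t$ coordinates of one pattern are all zero with probability

$$\frac{2^{t-i}-1}{2^t-1}\ge 2^{-i-1}.$$

So an assembly that contains no whole pattern gives mass at least $4^{-r}$ to zero. The same holds for every assembly when $t=1$. Since $B_{r,p}$ gives no mass to zero, the distance is at least $4^{-r}$ when $t=1$ or $t>r$. This also justifies the value of $\Delta_1$.

Only finitely many $t$ remain, and for each the two sets of distributions are compact. It suffices to show that they are disjoint.

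Suppose $B_{r,p}$ is a mixture of assemblies. Each assembly of positive weight must contain a whole pattern, so its generating polynomial is divisible by $(1+z)^t-1$. Hence the generating polynomial of $B_{r,p}$ vanishes at $z=\omega-1$, where $\omega=\exp(2\pi \mathrm i/t)$.

For $p=0$ and $p=1$ this polynomial is $z$ or $z^r$, which does not vanish there. For other $p$, writing $\sigma=p/(1-p)$, we obtain

$$(1+\sigma(\omega-1))^r=1.$$

But

$$|1+\sigma(\omega-1)|^2=1+2\sigma(\sigma-1)(1-\operatorname{Re}\omega).$$

Thus $\sigma=1$ and $\omega^r=1$, contradicting $t\nmid r$. ■

## 3. A class with prescribed bag sizes

We now turn this obstruction into a lower bound for all efficient algorithms.

**THEOREM 2** *For every nonempty set $S$ of positive integers closed under taking divisors, there is a class $C^S$ with the following properties.*

1. *It is $r$-learnable for every $r\in S$. The degree of the polynomial time bound does not depend on $r$.*
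2. *Assuming (A1) and (A2), it is not $t$-learnable for any $t\notin S$, and it is not learnable in polynomial time with one-sided noise of any fixed rate $\eta\in(0,1)$. This holds already for $\delta=1/10$ and a constant $\epsilon$ depending on $t$ or $\eta$.*

Taking $S$ to be $\{1\}$, $\{1,3\}$, or the set of all positive integers gives the following.

**COROLLARY 1** *Assuming (A1) and (A2), there are classes that are, respectively,*

- *PAC-learnable but not $r$-learnable for any $r\ge2$;*
- *3-learnable but not 2-learnable;*
- *$r$-learnable for every fixed $r$ but not learnable with one-sided noise.*

The constant factor in our time bound grows very quickly with $r$. The last item therefore does not decide whether a learner polynomial in $r$ as well must imply tolerance of one-sided noise.

Each positive instance will carry a program that reveals labels to anyone who presents bags with the right statistics. Placing public cryptographic data in the instances is a familiar device; see, for example, Bun and Zhandry (2016).

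For each $r$, fix a finite set $\Gamma_r$ of distributions $B_{r,p}$ with rational $p$, such that every $B_{r,p}$ is within $\Delta_r/2$ of one of them. Fix an integer $W_r$ larger than $r$, $1/\Delta_r$, and the number of bits describing $\Gamma_r$ and $\Delta_r$. Say that $r$ is *active* at length $N$ if $r\in S$ and $W_r\le\log^*N$.

Let $f:\{0,1\}^k\to\{0,1\}$. An *$r$-table* has $m$ rows and $r$ columns, and each entry is a $k$-bit string or a blank. Its *profile* under $f$ is the distribution of the number of positive entries in a uniformly chosen row, with blanks counted as negative. The table is *admissible* for $f$ if its nonblank entries are distinct and its profile is within $\Delta_r$ of a member of $\Gamma_r$. The *gate* of $f$ is the function

$$G_f(r,\text{table},x)=\begin{cases}f(x)&\text{if }r\text{ is active and the table is admissible for }f,\\ \bot&\text{otherwise.}\end{cases}$$

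A concept in $C^S_N$ is specified by a function $f$ with a circuit of size at most $N$, a number of rows $\log N\le m\le N$, and a circuit $H$ computing $G_f$. The description of $H$ includes $k$ and $m$, and pairs $(H,x)$ must fit in a fixed injective $N$-bit encoding. The positive instances are exactly the pairs $(H,x)$ with $f(x)=1$. We call $H$ the *header*.

**Proof (of Theorem 2, part 1):** Fix $r\in S$. For $N$ below any constant depending on $r$, there are only constantly many bags, and memorization suffices. We may thus assume that $r$ is active and $m$ is large. Put "all positive" on the list, and assume from now on that negative examples have probability greater than $\epsilon$.

We first deal with frequent instances. Let $\theta=\epsilon^2/(100r^2N^2)$. By Hoeffding's inequality and a union bound over the $2^N$ instances, a polynomial sample finds a set $A$ containing every instance of probability at least $\theta$ and none of probability below $\theta/2$. Each negative member of $A$ occurs first in a negative example with probability at least $\theta\epsilon/2$. A positive member never occurs in a negative example. A second polynomial sample therefore determines all labels in $A$. We can make both steps succeed with probability $0.99$.

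Call a positive example *unexplained* if it contains no positive member of $A$. Add to the list the hypothesis "the bag contains a positive member of $A$." It suffices unless unexplained examples have probability greater than $\epsilon$. In that case, collect $N$ of them.

The true header is one of the at most $r$ headers in the first of these examples. Try each in turn, and consider the trial with the true header $H$. Form a table from the first $m$ examples, writing $x$ for each instance $(H,x)\notin A$ and a blank for every other instance.

Only negative instances have been blanked. Conditioning a bag to avoid the positive members of $A$ leaves its entries independent and identically distributed. Hence the row counts are independent draws from some $B_{r,p}$. For large $m$, the profile is within $\Delta_r/2$ of this distribution with probability $0.99$.

Two given entries are equal and nonblank with probability at most $\theta/\epsilon^2$. So the nonblank entries are all distinct with probability $0.99$. When these events hold, the table is admissible, and $H(r,\text{table},\cdot)$ computes $f$. This gives the target concept exactly, and we add its OR over the bag to the list. ■

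## 4. Recovering a key from a table

For the lower bound we will obfuscate the gate. Assumption (A1) does not say that an obfuscated program behaves like a black box, so Lemma 1 is not enough by itself. We need an equivalent gate that can be built without knowing the labels.

To this end, we make the labels depend on a short key that can be recovered from *every* admissible table. Dodis and Smith (2005) used error correction in a related way to obfuscate proximity tests. Our decoder uses the block elimination of Blum, Kalai and Wasserman (2003), which Kalai et al. (2008) applied to adversarial labels.

Let $n=2^b$ and $m=n^2$. Fix positive integers $a$ and $e$. A *key* is a tuple $K=(K_1,\ldots,K_a)\in\mathbb F_n^a$, and a *position* is an element of $[n^e]$.

Two conventions will keep track of sizes.

- A quantity is *slow* if it is bounded by a constant number of exponentiations of $\log^*n$. Slow quantities are closed under sums, products and exponentiation, and are $o(\log n)$.
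- A circuit is *small* if it has size $n^{O(1)}$ for large $n$, with an exponent depending at most on the cryptographic primitives. The constants $a,e,t$ may affect how large $n$ must be, but not the exponent.

A *code* assigns a bit $E_K(i)$ to each key $K$ and position $i$. For a set $A$ of positions, write $\chi_K(A)=\prod_{i\in A}(-1)^{E_K(i)}$. A *$w$-family* consists of at most $m$ disjoint nonempty sets of positions, each of size at most $w$. Such a family $\mathcal F$ is a *$\gamma$-clue* for $K$ if

$$\Big|\sum_{A\in\mathcal F}\chi_K(A)\Big|\ge\gamma m.$$

**LEMMA 2** *Let $w$ and $1/\gamma$ be slow. There is a random code, computed by a small circuit, such that:*

1. *For each $K$, the bits $E_K(i)$ are uniform and $n^3$-wise independent.*
2. *With probability $1-o(1)$ over the code, there is a small circuit that, given any $w$-family, outputs a list containing every key for which that family is a $\gamma$-clue.*

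**Proof:** Start with $(w_1,\gamma_1)=(w,\gamma)$. For $j=1,\ldots,a$, set

$$s_j=b\left\lceil 8ew_j/\gamma_j^2\right\rceil,\qquad d_j=4as_j/b,$$

and obtain $(w_{j+1},\gamma_{j+1})$ from $(w_j,\gamma_j)$ by applying the map $(w,\gamma)\mapsto(2w,\gamma^2/6)$ a total of $d_j$ times. Since $a$ is constant, all of $w_j$, $1/\gamma_j$ and $d_j$ are slow.

For $\kappa\in\mathbb F_n$, view $\phi_j(\kappa)=(1,\kappa,\ldots,\kappa^{d_j-1})$ as a vector in $\mathbb F_2^{d_jb}$. By the Vandermonde determinant, any $d_j$ of these vectors are linearly independent.

Independently for each $j$, choose an $n^3$-wise independent uniform map $v_j:[n^e]\to\mathbb F_2^{d_jb}$. A random polynomial of degree less than $n^3$ over the field of size $2^{d_jb}$ will do. Define

$$E_K(i)=\sum_{j=1}^a\langle v_j(i),\phi_j(K_j)\rangle\pmod 2.$$

This code has a small circuit, and part 1 holds because $\phi_1(K_1)\ne0$. Write $v_j(A)=\sum_{i\in A}v_j(i)$.

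*Few values fit one block.* We claim that the following holds with probability $1-o(1)$. For every $j$, every $w_j$-family $\mathcal F$, and every choice of signs $\sigma_A$, at most $n^{1/a}$ values $\kappa$ satisfy

$$\Big|\sum_{A\in\mathcal F}\sigma_A(-1)^{\langle v_j(A),\phi_j(\kappa)\rangle}\Big|\ge\gamma_jm.\tag{1}$$

Fix a signed family and $s_j$ values whose vectors $\phi_j(\kappa)$ are linearly independent over $\mathbb F_2$. The vectors $v_j(A)$ are independent and uniform, because the sets are disjoint and $w_jm\le n^3$. Hence all the inner products involved are independent uniform bits. By Hoeffding's inequality, all $s_j$ values satisfy (1) with probability at most

$$\big(2\exp(-\gamma_j^2m/2)\big)^{s_j}\le2^{-\gamma_j^2ms_j/2}\le2^{-4ebw_jm}.$$

There are at most $2^{2ebw_jm}$ signed families and $2^{bs_j}=2^{o(m)}$ choices of values. By a union bound, with probability $1-o(1)$, every solution set $X$ of (1) has $\phi_j(X)$ of rank less than $s_j$.

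Distinct $(d_j/2)$-element subsets of $\phi_j(X)$ have distinct sums. Therefore $\binom{|X|}{d_j/2}\le2^{s_j}$, which gives

$$|X|\le d_j2^{2s_j/d_j}=d_jn^{1/(2a)}\le n^{1/a}.$$

This proves the claim. Fix a code for which it holds.

*Cancelling $b$ bits.* Suppose we have a $\gamma'$-clue for $K$, with $1/\gamma'$ slow, and its sets are divided into at most $n$ buckets. Order the sets by a uniform permutation of $[m]$. Pair consecutive sets within each bucket, discard any leftover, and replace each pair by its union.

Consider a bucket with $q\geq 2$ sets whose values $\chi_K(A)$ sum to $Z$. Its expected contribution to the new sum is

$$\lfloor q/2\rfloor\frac{Z^2-q}{q(q-1)}\ge\frac{Z^2}{2q}-1.$$

The lower bound also holds when $q=1$. By Cauchy–Schwarz, the whole new sum has expectation at least $\gamma'^2m/2-n\ge\gamma'^2m/3$. It never exceeds $m/2$. So the new family is a $(\gamma'^2/6)$-clue with probability at least $\gamma'^2/3$.

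*Decoding.* Let $\mathcal F_1$ be the input family. Obtain $\mathcal F_{j+1}$ from $\mathcal F_j$ by $d_j$ pairing steps, bucketing on the successive $b$-bit pieces of $v_j(A)$. Each step makes one piece zero and preserves the earlier zeros. Thus $\mathcal F_j$ is a $w_j$-family, and for its sets $\chi_K(A)$ depends only on $K_j,\ldots,K_a$.

If the input is a $\gamma$-clue for $K$, then every $\mathcal F_j$ is a $\gamma_j$-clue for $K$ with probability at least the reciprocal of a slow quantity.

Now search backward, for $j=a,\ldots,1$. Extend each surviving suffix $(K_{j+1},\ldots,K_a)$ in all $n$ ways, and keep the extensions for which $\mathcal F_j$ is a $\gamma_j$-clue. By (1), each suffix has at most $n^{1/a}$ surviving extensions. The list therefore never has more than $n$ entries, and one run has a small circuit. If all the pairing steps succeed, $K$ survives.

Finally, make $n^4$ independent runs and combine their lists. There are at most $2^{n^3}$ pairs consisting of a key and a clue for it. Each such key is missed with probability at most $\exp(-n^4/\log n)$. Some choice of permutations thus works for all pairs, and we wire it into the circuit. ■

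We next use the code to label a set of *plaintexts*. Fix positive integers $t$ and $c$, and a slow integer $R$. Put

$$J=|\Pi_t|,\qquad T=Jn^{4c},\qquad u=\lceil\log_2(JR^2)\rceil,\qquad e=4c+1.$$

There are $T$ *cells* $g\in[T]$, and each is assigned its own $u$ positions. Let $h_K(g)$ be the integer whose binary digits are the code bits at those positions. Number the patterns modulo $J$, and give cell $g$ the pattern numbered $h_K(g)+g$.

Each cell has $t$ *members* $(g,1),\ldots,(g,t)$, labeled by the bits of its pattern. It also has $t$ *dummies*, always labeled zero. The $2tT$ members and dummies are the plaintexts, and we call this labeling $L_K$.

A key is *balanced* if the pattern of a uniformly chosen cell has distribution within $100J/\sqrt T$ of uniform.

**LEMMA 3** *For large $n$ the code can be fixed so that:*

1. *At least $9/10$ of the keys are balanced.*
2. *A small circuit does the following for every $r$ such that $W_r\le R$ and either $t=1$ or $t\nmid r$. Given an $r$-table of plaintexts, it outputs a list containing every $K$ for which the table is admissible for $L_K$.*

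**Proof:** Apply Lemma 2 with $w=Ru$ and $\gamma=1/(R^3t\,2^{2w+2})$.

For fixed $K$, the integers $h_K(g)$ are identically distributed and pairwise independent. The shifts $g$ are equidistributed modulo $J$. The frequency of each pattern therefore has mean $1/J$ and variance at most $1/T$, so the expected distance from uniform is at most $J/\sqrt T$. Two applications of Markov's inequality give part 1 with probability at least $9/10$. Fix a code that satisfies part 1 and has the decoder of Lemma 2.

Now let a table be admissible for $L_K$. The number of positives in row $\rho$ is a known function of the code bits at a set $I_\rho$ of at most $w$ positions, namely those of the cells with a member in that row. Let $P_\rho$ be the distribution this number would have if those bits were uniform.

A uniform $u$-bit integer, reduced modulo $J$, is within $J2^{-u}\le R^{-2}$ of uniform. Hence $P_\rho$ is within $r/R^2\le\Delta_r$ of an $(r,t)$-assembly. By Lemma 1 and admissibility, the actual profile is at distance at least $2\Delta_r$ from the average of the $P_\rho$. So for some $j\in\{0,\ldots,r\}$,

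$$\Big|\sum_\rho\big(\mathbf 1[\text{row }\rho\text{ has }j\text{ positives}]-P_\rho(j)\big)\Big|\ge m/R^2.\tag{2}$$

The summand for row $\rho$ has a Fourier expansion

$$\sum_{\emptyset\ne A\subseteq I_\rho}\alpha_{\rho,A}\,\chi_K(A).$$

Its coefficients are multiples of $2^{-w}$ in $[-1,1]$, and they can be computed without $K$.

Since the entries of the table are distinct, the members of a cell occur in at most $t$ rows. We can thus color the rows greedily with $Rt$ colors so that rows of one color have disjoint sets $I_\rho$. Number the nonempty subsets of each $I_\rho$, and group the Fourier terms by row color, subset number and coefficient.

There are at most $Rt\,2^{2w+2}$ groups, and the sets in each form a $w$-family. By (2), one of these families is a $\gamma$-clue for $K$. Run the decoder on every group for every $j$. The number of calls is slow, so the circuit is small. ■

## 5. Hardness at the remaining bag sizes

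A cell can be presented as an example labeled positive without knowing the key. Its members are not independent draws, but we can conceal this by encrypting them.

We use puncturable pseudorandom functions, which exist if one-way functions do (see Sahai and Waters, 2014). For such a function and any two chosen inputs, there is a *punctured key* that evaluates the function everywhere else. The two missing values are indistinguishable from independent uniform strings, even given the punctured key.

Let $P_1,P_2:\{0,1\}^n\to\{0,1\}^n$ be two independently keyed functions of this kind. Write plaintexts as $n$-bit strings, and set

$$\mathrm{Enc}(\mu)=\big(P_1(\mu),\;P_2(P_1(\mu))\oplus\mu\big).$$

To decrypt $(\alpha,y)$, compute $\mu=P_2(\alpha)\oplus y$ and check that $\mu$ is a plaintext with $P_1(\mu)=\alpha$. Valid ciphertexts correspond bijectively to plaintexts. Define $f_K(\mathrm{Enc}(\mu))=L_K(\mu)$, and let $f_K$ be zero on invalid strings.

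Let $H$ be an obfuscation of the gate of $f_K$, with $m=n^2$ rows. This gate and all its variants below have small circuits, and we pad them to a common size before obfuscating. We can therefore take the instance length to be $N=n^{c_0}$, where $c_0$ depends only on the cryptographic primitives. Set $R=\log^*N$. For large $n$, the pair $(H,f_K)$ specifies a concept in $C^S_N$.

The encryption and the next argument follow the puncturable deterministic encryption of Waters (2015), which builds on Sahai and Waters (2014).

**LEMMA 4** *Assume (A1) and (A2). For every key $K$ and every permutation $\pi$ of the plaintexts that preserves $L_K$, the distributions*

$$\big(H,(\mathrm{Enc}(\mu))_\mu\big)\quad\text{and}\quad\big(H,(\mathrm{Enc}(\pi\mu))_\mu\big)$$

*are indistinguishable to polynomial-size circuits.*

**Proof:** There are polynomially many plaintexts, so it suffices to treat a transposition of two plaintexts $\mu_0,\mu_1$ with the same label. By pseudorandomness, $P_1$ is injective on the plaintexts except with negligible probability. Write $\alpha_i=P_1(\mu_i)$ and $x_i=\mathrm{Enc}(\mu_i)$.

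Puncture $P_1$ at $\{\mu_0,\mu_1\}$ and $P_2$ at $\{\alpha_0,\alpha_1\}$. Consider the following circuit, which stores these pairs and $\{x_0,x_1\}$ in sorted order.

- On $x_0$ or $x_1$, return their common label.
- On any other input whose first half is $\alpha_0$ or $\alpha_1$, return zero.
- Otherwise compute the candidate plaintext $\mu$. Return zero if it is $\mu_0$ or $\mu_1$, and proceed as in $f_K$ if it is not.

This circuit needs only the punctured keys, and it computes $f_K$ whenever $P_1$ is injective on the plaintexts. By (A1), we may use it inside the gate. All other ciphertexts can also be computed from the punctured keys.

By the security of $P_1$, we may now replace $\alpha_0,\alpha_1$ by uniform strings. By the security of $P_2$, we may then replace $P_2(\alpha_0),P_2(\alpha_1)$ by uniform strings. Up to negligible error, $x_0$ and $x_1$ are now independent and uniform, and everything else depends on them only through their unordered pair. Exchanging them has no effect. ■

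Security here is against circuits, so the negligible bounds hold uniformly over $K$ and $\pi$.

**Proof (of Theorem 2, part 2):** We treat the two claims together. For a bag size $t\notin S$, we have $t\ge2$, and we set $p=1/2$. For noise of rate $\eta$, set $t=1$ and $p=\eta/(1+\eta)$. Since $S$ is closed under taking divisors, Lemma 3 applies to every active $r$.

Suppose there is a polynomial-time learner for $\epsilon=p2^{-t}/2000$ and $\delta=1/10$. We always stop it at its time bound, and we ignore exponentially small errors in sampling biased coins.

Fix a balanced key $K$. Let $D$ be the distribution of $(H,\mathrm{Enc}(\mu))$, where $\mu$ is a uniform positive plaintext with probability $p$ and a uniform dummy otherwise. There are at least $T$ dummies and, by balance, at least $T/3$ positive plaintexts.

*Step 1: the learner opens the gate.* Run the learner under $D$. Then use its hypothesis to classify the first instances of $\lceil2m/p\rceil$ fresh examples. If $t\ge2$, complete each instance to a bag with $t-1$ entries from a fresh negative example. Output, as a 1-table, the ciphertexts of the first $m$ instances classified as positive.

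Collecting the negative examples takes $O(m)$ draws with probability $1-o(1)$, and we give up if it takes longer. Thus this procedure has size at most $n^c$ and uses at most $n^c$ examples, for an integer $c$ depending only on the learner and $c_0$. We use this $c$ in the definition of $T$. The constant $a$ is still free.

If the hypothesis has error at most $\epsilon$, each classification is wrong with probability at most $2^{t-1}\epsilon$. The expected number of mistakes is then below $m/1000$, so there are at most $m/32$ with probability at least $0.96$. With probability $1-o(1)$, the instances classified are distinct and at least $3m/2$ are positive.

When these events hold, the profile of the table is within $1/16=\Delta_1$ of the point mass at 1. So with probability at least $0.8$ the procedure *succeeds*, meaning that $H(1,\text{table},0^{2n})\ne\bot$. Success can be checked without $K$.

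*Step 2: examples that do not use the key.* In both models, an example labeled zero contains only negative instances. The true labels in an example labeled one form a uniform pattern from $\Pi_t$. The label is one with probability $\lambda=1-2^{-t}$ for bags, and $\lambda=2p$ for noise.

Generate an *artificial example* as follows. Choose a uniform cell. With probability $\lambda$, output its encrypted members with label one. Otherwise output its encrypted dummies with label zero. Attach $H$ to every ciphertext.

Since $K$ is balanced and $T\ge n^{4c}$, we can couple the plaintexts of $n^c$ real and $n^c$ artificial examples so that, with probability $1-o(1)$, all example labels agree, all true instance labels agree, and neither sample repeats a plaintext. The coupling does not involve the encryption keys.

On this event, a permutation preserving $L_K$ carries one list of plaintexts to the other. By Lemma 4, the procedure succeeds on artificial examples with probability at least $0.8-o(1)$.

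*Step 3: a gate that does not use the key.* Regard keys as strings of length $\ell=ab$. Given a string $y$, a binary matrix $Q$ and a vector $z$, build the following gate.

It returns $\bot$ if $r$ is inactive or the table repeats a nonblank entry. Otherwise it decrypts the table, replacing invalid entries by blanks, and applies Lemma 3. It searches the resulting list for a key $K'$ satisfying

$$F(K')=y,\qquad QK'=z.\tag{3}$$

If it finds none, it returns $\bot$. If it finds one, it evaluates the gate of $f_{K'}$ on its input.

This circuit is small. Suppose $K$ is the only solution of (3). On every table admissible for $f_K$, the search finds $K$. On any other table, the answer is $\bot$ whether or not the search finds $K$. The circuit is therefore equivalent to the gate of $f_K$.

By (A1), we may take $H$ to be an obfuscation of this circuit, and the procedure still succeeds with probability at least $1/2$. Whenever it succeeds, repeating the gate's search on its table produces $K$. The whole experiment can now be run from $(y,Q,z)$ alone.

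*Step 4: inverting $F$.* We make the solution of (3) unique by hashing, as in Valiant and Vazirani (1986). Given $y$, choose $i\in\{2,\ldots,\ell+2\}$, $Q\in\mathbb F_2^{i\times\ell}$ and $z\in\mathbb F_2^i$ uniformly. Choose fresh encryption keys and run the experiment of Step 3.

Suppose $y$ has $s$ preimages of length $\ell$. With probability $1/(\ell+1)$ we choose $i=\lceil\log_2s\rceil+2$. For each preimage $K$, the matrix $Q$ then separates $K$ from all the others with probability at least $3/4$. Given $Q$, we have $z=QK$ with probability $2^{-i}\ge1/(8s)$.

For different $K$, the events that $K$ is the unique solution of (3) are disjoint. Also, $y$ occurs with probability $s2^{-\ell}$. Summing over balanced keys, we invert $F$ with probability at least

$$\frac9{10}\cdot\frac34\cdot\frac1{8(\ell+1)}\cdot\frac12.$$

The inverter builds and obfuscates a small circuit, generates $n^c$ examples, runs the procedure of Step 1, and decodes. Its size is at most $n^{c'}$ for large $n$, where $c'$ does not depend on $a$. Choose $a>c'/\beta$. Then

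$$n^{c'}<n^{\beta a}=2^{\beta\ell},$$

which contradicts (A2) for large $n$. ■
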